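# UNCONDITIONAL ITERATION LOWER BOUNDS FOR INTERIOR-POINT ALGORITHMS BUILT FROM SYMMETRIC ARRAY OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the duality gap an interior-point algorithm can remove when its predictor, corrector, neighborhood and step length may be designed freely. We consider deterministic algorithms composed of entrywise operations and symmetric reductions on arrays with a bounded number of indices. In this model a linear system is solved in depth $O(\log n)$, and any number of operations may run in parallel. Fix $\eta>0$. Started on the central path, such an algorithm of depth $d$ removes, in the worst case, at most a fraction $O(d^{3/2+\eta}/\sqrt n)$ of the gap of a linear program with $n$ variables. For semidefinite programs of order $n$, the fraction is $O(d^{1+\eta}/\sqrt n)$. Hence, if an iteration has depth $n^{o(1)}$, halving the gap requires $n^{1/3-o(1)}$ iterations in linear programming and $n^{1/2-o(1)}$ in semidefinite programming. The second exponent is optimal. No complexity-theoretic assumption is used.

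*2020 Mathematics Subject Classification.* 90C05, 90C22, 90C51, 68Q17.

*Key words and phrases.* Interior-point algorithm, predictor-corrector, iteration complexity, lower bound, symmetric computation.

## 1. Introduction.

Since the work of Karmarkar [19], interior-point methods (IPMs) have been compared by the number of iterations they need to halve the duality gap. Short-step methods need $O(\sqrt n)$ iterations, both for linear programming (LP) [22] and for semidefinite programming (SDP) [24]. Practical codes follow Mehrotra [21] and Gondzio [15] in adding correctors to the Newton direction, and they usually need far fewer.

Much work has gone into bounding the complexity of such correctors. Salahi, Peng and Terlaky [25] obtained polynomial bounds by means of safeguards. Almeida and Teixeira [3] gave a bound of order $n^4$ for a variant whose predictor is a pure centering direction. Asadi and Mansouri [6] damped the second-order term of that variant and derived a bound of order $n$. Their damping condition, (3) in [6], asks that after the predictor every complementarity product be at least the current average $\mu$. The predictor does not change the gap, so this can hold only if it lands exactly on the central path.

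Two questions arise. Can some other predictor meet this condition, at least approximately? And how far can the exponent of $n$ be lowered by redesigning the predictor and the corrector?

The known lower bounds do not answer these questions. Todd and Ye [27] proved that $\Omega(n^{1/3})$ iterations may be needed for a constant gap reduction, but for methods that use the standard primal-dual directions. The bounds in [1, 2, 11] come from central paths with many turns, which are spread over a very large range of $\mu$. Turns alone cannot obstruct a single halving in a wide neighborhood, because all products are at least $\mu/2$ on the chord between the $\mu$-center and the $\mu/2$-center. The difficulty lies in computing that chord. The parallel lower bounds in [8, 23] concern functions hidden behind an oracle, whereas an IPM sees all of its data. The hardness result for approximate LP in [17] is conditional.

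In this paper, we restrict only the kind of operations that an algorithm uses. It may apply arbitrary functions entrywise to arrays with at most $k$ indices, and it may reduce an array along an index by an arbitrary symmetric function. Its depth is the number of successive reductions. Newton systems, correctors and exact line searches all have small depth. Randomization and tie-breaking by index number are excluded.

We prove that such an algorithm of depth $d$, started exactly on the central path, removes in the worst case at most the fraction

$$
\frac{k^{C}d^{\,3/2+\eta}}{\sqrt n}\quad\text{(LP)},\qquad\qquad \frac{k^{C}d^{\,1+\eta}}{\sqrt n}\quad\text{(SDP)}
$$

of the gap, where $\eta>0$ is arbitrary and $C=C(\eta)$. For bounded $k$ and iterations of polylogarithmic depth, this has the following consequences.

- In SDP, the exponent $1/2$ of the iteration bound is optimal.
- In LP, the guaranteed progress of one iteration cannot exceed that of a short step by more than a polylogarithmic factor, and the exponent of the iteration bound is at least $1/3$.
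- In LP, recentering from one fixed wide neighborhood into a narrower one requires $n^{1/3-o(1)}$ iterations.

Our model is a numerical form of counting logic and of the Weisfeiler–Leman procedure; see [4, 13] for related models and [5] for LP in this setting. The indistinguishability argument uses the twisting idea of Cai, Fürer and Immerman [9] and the bijections of Hella [16]. Lower bounds on the number of rounds for layered linear systems appear in [7, 12]. The usual local relaxation of a layered system lets an error double in each layer, so its margin is exponentially small and says nothing about one halving.

Our main task is to obtain a constant margin with few variables. Following a computation through random polynomial evaluations, so that errors add instead of multiplying, is an idea from interactive and no-signaling proofs [14, 17, 18]. Our relaxations are in the style of [20, 26]. All the lemmas that we need are proved below.

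We use the following notation. The all-ones vector is $e$, and $xv$ is the componentwise product of $x$ and $v$. For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|X\|$ is the Frobenius norm, and $X^+$ is the Moore–Penrose inverse. The indicator of a statement is $\mathbf 1[\cdot]$. Logarithms are binary.

The paper is organized as follows. Section 2 defines the algorithms. Section 3 constructs the hard problems and proves the main theorem. Section 4 applies it to predictor-corrector methods, and Section 5 contains concluding remarks.

## 2. The algorithms and their preliminaries.

Consider the pair

$$
\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top u: A^\top u+v=c,\ v\ge 0\},
$$

where $A\in\mathbb R^{m\times n}$ has full row rank. With $\mu=x^\top v/n$, the wide neighborhood $\mathcal N_\infty^-(\gamma)$ consists of the strictly feasible points with $xv\ge\gamma\mu e$.

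We call the problem *centered* if $b=Ae$ and $c=e$. Then $(x,u,v)=(e,0,e)$ lies on the central path and has gap $n$. Similarly, a centered SDP of order $n$ is

$$
\min\{\operatorname{tr}X:\ \langle A_j,X\rangle=\operatorname{tr}A_j\ (j=1,\dots,m),\ X\succeq0\},
$$

with linearly independent symmetric matrices $A_j$. The point $(I,0,I)$ is central and has gap $n$.

Let $\Omega$ be the disjoint union of the $m$ constraint indices (*rows*) and the $n$ variable indices (*columns*). An *array of arity* $r$ is a map on $\Omega^r$. Its entries may be arbitrary objects, such as real numbers, lists or polynomials. An array of arity $0$ is a *scalar*.

**Definition 2.1.** An *array program of arity* $k\ge3$ builds finitely many arrays of arity at most $k$ by the following rules.

(a) *Inputs.* The data $A,b,c$, extended by zeros, the indicator of the rows, and the array $\mathbf 1[i=j]$ have depth $0$. In SDP, the constraint data have arity 3 and the cost has arity 2.

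(b) *Entrywise operations.* We may put $U(\mathbf i)=\Phi(U_1(\mathbf i_1),\dots,U_l(\mathbf i_l))$. Here each $\mathbf i_j$ is a fixed selection of entries of the tuple $\mathbf i$, with repetitions allowed. The depth of $U$ is the largest depth of $U_1,\dots,U_l$.

(c) *Symmetric reductions.* We may let $U(\mathbf i)$ be $\Phi$ applied to the multiset $\{U'(\mathbf i,j):j\in\Omega\}$. The depth of $U$ exceeds that of $U'$ by one.

The functions $\Phi$ are arbitrary, and the program may depend on $m$ and $n$. The *depth* of the program is the largest depth of its arrays.

**Lemma 2.2.** *Let $H$ be a real square matrix whose rows and columns are indexed by $\Omega$ or by $\Omega^2$. With arity 6 and additional depth $O(\log n)$, one can compute $H^+$, any symmetric function of the eigenvalues of $H$, and, if $H$ is symmetric, any matrix function $g(H)$.*

*Proof.* We follow Csanky [10]. A matrix product takes one entrywise operation and at most two reductions. The order of $H$ is polynomial in $n$, so all powers of $H$ up to this order are obtained in $O(\log n)$ rounds of simultaneous products. Their traces determine the spectrum.

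For symmetric $H$, the matrix $g(H)$ is a polynomial in $H$ whose coefficients depend only on the spectrum. It is therefore obtained by one further entrywise operation. Finally, $H^+=g(H^\top H)H^\top$, where $g(0)=0$ and $g(t)=1/t$ for $t\neq0$. $\square$

We remark the following.

1. A Newton system of LP or SDP is solved in depth $O(\log n)$, and so are arbitrarily many independent systems. Leverage scores and the Nesterov–Todd scaling have the same cost.

2. In LP, a ratio test is one reduction. So is an exact search over the span of any number of computed directions, for any neighborhood and merit function that treat the coordinates alike. In SDP, the same holds in depth $O(\log n)$ for spectral neighborhoods and merit functions, since the entries may be polynomials in the step lengths. Branching is an entrywise selection.

3. Consequently, an iteration of the methods in [3, 6, 21, 22, 24, 25] has bounded arity and depth $O(\log n)$. With $j$ successive correctors, as in [15], the depth is $O(j\log n)$.

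4. The order in which a solver eliminates variables is irrelevant, since only the exact solution of the system is used. An inner loop, however, is charged its full depth.

## 3. Analysis.

The idea is to pass a vector $y$ through $T$ invertible linear steps. The implication "if $y=0$, then the last vector is $0$" will have a convex certificate with a constant margin. An array program sees only a few linear forms at a time, and it will need many rounds to relate the two ends.

Fix $\eta\in(0,1)$, $k\ge3$ and $d\ge1$. Put

$$
\kappa=1\ \text{for LP},\qquad \kappa=2\ \text{for SDP},\qquad \rho=\frac12+\frac1\kappa .
$$

Constants in $O(\cdot)$ depend only on $\eta$. Choose an integer $\lambda\ge8$ with $2/(1-4/\lambda)\le2+\eta$. Put $h=2^{\lambda+1}$ and $q=h^\lambda$, and let $\mathbb F$ be the field with $q$ elements.

Let $w=2^K$ be the least power of two with $w\ge C_1k\log^2(2dk)$, where $C_1=C_1(\eta)$ is fixed in Lemma 3.3. Define

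$$
Q=q^K=w^{\lambda(\lambda+1)},\qquad \delta=Q^{-(1-4/\lambda)},\qquad T=(d+1)kw .
$$

Finally, let $\ell$ be the least positive integer such that $p:=\kappa\ell$ satisfies

$$
(T+1)\delta^{p}\le\tfrac12. \tag{1}
$$

We begin with a linear hash function. Write $z\in\mathbb F^w$ as $z[0],\dots,z[w-1]$, and extend it by zeros. For a seed $r\in\mathbb F^K$, put $z^0=z$ and, for $j=1,\dots,K$ and $s\geq 0$,

$$
z^j[2s]=\sum_{l=0}^{h-1}z^{j-1}[hs+l]\,r_j^{\,l},\qquad z^j[2s+1]=z^{j-1}[s].
$$

Define

$$
H_r(z)=(z^1[0],\dots,z^K[0]),\qquad f(z)=\frac1Q\sum_{r}\mathbf 1[H_r(z)=0],\qquad \chi_i(z)=\mathbf 1[z[i]\ne0].
$$

For $0\le i<w$ and $S\subseteq\{1,\dots,K\}$, define positions by $s_0=i$ and

$$
s_j=2s_{j-1}+1\quad(j\in S),\qquad s_j=2\lfloor s_{j-1}/h\rfloor\quad(j\notin S).
$$

Associate with them the polynomials

$$
\pi_j(t)=\sum_{l=0}^{h-1}z^{j-1}\big[h\lfloor s_{j-1}/h\rfloor+l\big]\,t^l,\qquad j=1,\dots,K.
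$$

The coefficients of $\pi_j$ are linear forms in $z$. These forms depend only on $i$, on $S\cap\{1,\dots,j-1\}$ and on $r_1,\dots,r_{j-1}$. One of them is $z^{j-1}[s_{j-1}]$.

The *probe* $L(i,S,r)$ is the list of the $(h+1)K$ linear forms given by the coefficients of $\pi_1,\dots,\pi_K$ and by $H_r$. In particular, it contains $z[i]$.

Let $\mathcal C$ be the convex cone generated by the nonnegative functions of $z$ that depend only on the value of a single probe. Clearly

$$
\chi_i,\quad 1-\chi_i,\quad (1-\chi_i)(1-f)\ \in\ \mathcal C. \tag{2}
$$

The first lemma says that the bound $f(z)\le\delta$ for $z\neq0$ can be proved one probe at a time.

**Lemma 3.1.** *For every $i$, we have $\delta\chi_i-\chi_if\in\mathcal C$.*

*Proof.* Write $\phi\preceq\phi'$ when $\phi'-\phi\in\mathcal C$. Let $E(S,r)$ be the set of those $z$ with $z[i]\ne0$ such that, for every $j$, we have $\pi_j(r_j)=0$ exactly when $j\in S$. For fixed $r$, these sets partition $\{z:z[i]\ne0\}$. Indeed, membership of $j$ in $S$ is determined successively for $j=1,\dots,K$.

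Let $z\in E(S,r)$. The entry $z^j[s_j]$ equals $z^{j-1}[s_{j-1}]$ if $j\in S$, and it equals $\pi_j(r_j)$ otherwise. By induction, it is nonzero for all $j$. Hence every $\pi_j$ is a nonzero polynomial.

Suppose also that $H_r(z)=0$. Then $s_j\ne0$ for $j\ge1$. For $j\notin S$, this gives

$$
s_j+1\le3\lfloor s_{j-1}/h\rfloor\le 2^{1-\lambda}(s_{j-1}+1).
$$

For $j\in S$, we have $s_j+1=2(s_{j-1}+1)$. Since $s_0+1\le2^K$, we obtain $1\le 2^{2K-\lambda(K-|S|)}$. Thus $|S|\ge(1-2/\lambda)K$. Call such a set $S$ large.

For fixed $S$ and $r$, put

$$
\phi_j=\chi_i\prod_{l\in S,\ l\le j}\mathbf 1[\pi_l\ne0,\ \pi_l(r_l)=0],\qquad j=0,\dots,K.
$$

The function $\phi_K$ and the indicator of $E(S,r)\cap\{H_r=0\}$ both depend only on $L(i,S,r)$, and the first dominates the second. Therefore

$$
\chi_i\mathbf 1[H_r=0]\preceq\sum_{S\text{ large}}\phi_K. \tag{3}
$$

Let $j\in S$ and fix $r_1,\dots,r_{j-1}$. A nonzero $\pi_j$ has fewer than $h$ roots, so

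$$
\frac hq\,\phi_{j-1}-\frac1q\sum_{r_j\in\mathbb F}\phi_j\ \ge 0 .
$$

This difference depends only on $\pi_1,\dots,\pi_j$, whose coefficients lie in one probe. Hence it belongs to $\mathcal C$. For $j\notin S$, we have $\phi_j=\phi_{j-1}$.

Averaging (3) over $r_K,\dots,r_1$ in turn gives

$$
\chi_if\preceq2^K(h/q)^{(1-2/\lambda)K}\chi_i .
$$

Since $2\le q^{1/\lambda}$ and $h/q=q^{-(1-1/\lambda)}$, the coefficient on the right is at most $\delta$. $\square$

A *view* is a list $V=(L(i,S,r),H_{r^1},\dots,H_{r^\ell})$, where $r^1,\dots,r^\ell$ are any further seeds. We regard $V$ as a linear map on $\mathbb F^w$.

A *cell* is a triple $(t,V,a)$ with $0\le t\le T$ and $a\in V(\mathbb F^w)$, and $t$ is its *time*. Let $J$ be the set of cells, let $J_t$ be the set of those of time $t$, and put $N=|J|$. Let $\Lambda$ be the set of linear forms that occur in views.

**Lemma 3.2.** *A view has $O(\log T)$ forms, $|\Lambda|=w^{O(1)}$, and $N\le k^{O(1)}d^{\,2\rho+2\eta}$.*

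*Proof.* The minimality of $\ell$ gives $\delta^{-\kappa(\ell-1)}<2T+2$, and so

$$
Q^{2(\ell-1)}<(2T+2)^{2/\kappa+\eta}.
$$

In particular, $\ell K=O(\log T)$, and a view has $(h+1+\ell)K=O(\log T)$ forms.

There are $w^2Q$ probes, and every form of $\Lambda$ occurs in one of them. This bounds $|\Lambda|$. There are $w^2Q^{1+\ell}$ views, each with at most $Q^{h+1+\ell}$ values. Hence

$$
N\le w^2Q^{h+4}(2T+2)^{2\rho+\eta}=w^{O(1)}d^{\,2\rho+\eta}.
$$

The claim follows from $w=O(k\log^2(2dk))$. $\square$

Next we define the linear steps. For $t=1,\dots,T$, let $\bar t=t\bmod w$, and take $\xi_t\in\mathbb F^w$ with $\xi_t[\bar t]=0$. The *trajectory* of $y\in\mathbb F^w$ is

$$
y_0=y,\qquad y_t=y_{t-1}+y_{t-1}[\bar t]\,\xi_t. \tag{4}
$$

Each step is invertible and leaves coordinate $\bar t$ unchanged. A *form of time* $t$ is a function $y\mapsto\varphi(y_t)$ with $\varphi\in\Lambda$. Put $B=2k(h+1+\ell)K$.

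**Lemma 3.3.** *If $C_1$ is large enough, the vectors $\xi_t$ can be chosen with the following property. Let $0\le a\le T-w$. Let $\mathcal A$ be a set of at most $B$ forms of times at most $a$, and let $\mathcal A'$ be a set of at most $B$ forms of times at least $a+w$. Then, for every $g\in\mathbb F^w$, there is a $g'\in\mathbb F^w$ at which all forms in $\mathcal A$ vanish and all forms in $\mathcal A'$ take the same values as at $g$.*

*Proof.* By linear algebra, it suffices to ensure that $\operatorname{span}\mathcal A\cap\operatorname{span}\mathcal A'=\{0\}$ in all cases. Choose the $\xi_t$ independently and uniformly, subject to $\xi_t[\bar t]=0$.

Fix $a$, a formal linear combination of $B$ forms of times at most $a$, and another one of $B$ forms of times at least $a+w$. Condition on all $\xi_t$ with $t\notin(a,a+w]$. By invertibility, the combinations become $\varphi(y_a)$ and $\varphi'(y_{a+w})$ for fixed linear forms $\varphi$ and $\varphi'$. We bound the probability that they coincide when $\varphi'\ne0$.

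Pull $\varphi'$ back through the steps $t=a+w,\dots,a+1$. Step $t$ adds $\omega(\xi_t)$ to coefficient $\bar t$ of the current form $\omega$, and it changes no other coefficient. Each coefficient is thus treated exactly once.

Given the earlier choices, the new coefficient is uniform in $\mathbb F$, unless $\omega$ is supported on $\{\bar t\}$. In this exceptional case, coefficient $\bar t$ is nonzero and remains so, and no subsequent step is exceptional. The result therefore equals $\varphi$ with probability at most $q^{1-w}$.

The number of choices of $a$ and of the two combinations is at most $(T+1)\big((T+1)|\Lambda|q\big)^{2B}$. By Lemma 3.2, its logarithm is

$$
O(k\log^2T)=O\big(k\log^2(2dk)\log^2C_1\big).
$$

This is less than $w-1$ for large $C_1$, and the union bound completes the proof. $\square$

We fix such vectors $\xi_t$. Define $\psi(y)\in\{0,1\}^J$ by $\psi_{(t,V,a)}(y)=\mathbf 1[V(y_t)=a]$, and let $\psi^t$ be its part on $J_t$. The symbol $\mathbf E$ denotes the average over $y\in\mathbb F^w$.

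Each $g\in\mathbb F^w$ permutes the cells by

$$
g\cdot(t,V,a)=(t,V,a+V(g_t)).
$$

If $P_g$ is the corresponding permutation matrix, then $\psi(y+g)=P_g\psi(y)$.

We now define a space $\mathbb E$ of matrices of order $N$, together with elements $M(y)$ and $G(\alpha)$ of it. Here $\alpha\in\mathbb R_+^J$ is supported on a single $J_t$.

- For LP, $\mathbb E$ consists of the diagonal matrices, and
$$M(y)=\operatorname{Diag}\big(\psi_j(y)/\mathbf E\psi_j\big),\qquad G(\alpha)=\operatorname{Diag}(\alpha_j\,\mathbf E\psi_j).$$

- For SDP, $\mathbb E$ consists of the symmetric block diagonal matrices with blocks $J_0,\dots,J_T$. Put $W_t=\mathbf E[\psi^t(\psi^t)^\top]$ and $D_t=(W_t^{1/2})^+$. Block $t$ of $M(y)$ is
$$D_t\,\psi^t(y)\psi^t(y)^\top D_t+(I-W_tW_t^+).$$
The only nonzero block of $G(\alpha)$ is $W_t^{1/2}\alpha\alpha^\top W_t^{1/2}$.

**Lemma 3.4.** *The following statements hold.*

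(a) *$M(y+g)=P_gM(y)P_g^\top$ and $G(P_g\alpha)=P_gG(\alpha)P_g^\top$.*

(b) *$M(y)\succeq0$, $\mathbf EM=I$ and $\operatorname{tr}M(y)=N$.*

(c) *$G(\alpha)\succeq0$ and $\langle G(\alpha),M(y)\rangle=(\alpha^\top\psi(y))^\kappa$.*

*Proof.* The uniform distribution is translation invariant. Hence $P_g$ fixes $\mathbf E\psi$, and its block $t$ commutes with $W_t$ and with every function of $W_t$. This proves (a).

The first two claims in (b) follow from the definitions. By (a), the trace of $M(y)$ does not depend on $y$, so it equals $\operatorname{tr}I=N$.

Part (c) is immediate for LP. For SDP, the vector $\psi^t(y)$ lies in the range of $W_t$. Thus block $t$ of $M(y)$ satisfies

$$
W_t^{1/2}M(y)_tW_t^{1/2}=\psi^t(y)\psi^t(y)^\top, \tag{5}
$$

which gives (c). $\square$

The function $f^\ell$ is an average of indicator functions, each determined by one view. We may therefore choose $\alpha\ge0$ supported on $J_0$ with $\alpha^\top\psi(y)=f(y)^\ell$.

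Fix one view that contains the form $z[0]$. For $\beta\in\{0,1\}\subset\mathbb F$, let $\alpha^\beta$ be the indicator vector of its cells of time $T$ in which this form has the value $\beta$. Put

$$
G^\beta=2G(\alpha)-2G(\alpha^\beta)-I/N .
$$

By Lemma 3.4,

$$
\langle G^\beta,M(y)\rangle=2f(y)^p-2\cdot\mathbf 1\big[y_T[0]=\beta\big]-1. \tag{6}
$$

Let $\mathcal M\subseteq\mathbb E$ be the linear span of all the matrices $M(y)$. It contains $I$.

**Lemma 3.5.** *If $X\in\mathcal M$ and $X\succeq0$, then $\langle G^0,X\rangle\le0$.*

*Proof.* Write $X=\sum_y\nu(y)M(y)$ with real coefficients $\nu(y)$, which may be negative. Define $\widetilde{\mathbf E}F=\sum_y\nu(y)F(y)$, and note that $\widetilde{\mathbf E}1=\operatorname{tr}X/N\ge0$. We first claim that

$$
\widetilde{\mathbf E}\big[\phi(y_t)f(y_t)^j\big]\ge0\qquad(\phi\in\mathcal C,\ \ 0\le j\le p,\ \ 0\le t\le T). \tag{7}
$$

We may assume that $\phi\ge0$ depends on one probe.

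For LP, the hypothesis says that $\widetilde{\mathbf E}\psi_i\ge0$ for every cell $i$. For $j\le\ell$, the function in (7) is a nonnegative combination of the $\psi_i$, and the claim follows.

For SDP, identity (5) shows that $\widetilde{\mathbf E}F^2\ge0$ whenever $F$ is a linear combination of the entries of $\psi^t$. We have

$$
\phi f^{2j}=\big(\sqrt\phi\,f^j\big)^2,\qquad \phi f^{2j+1}=\frac1Q\sum_r\big(\sqrt\phi\,\mathbf 1[H_r=0]\,f^j\big)^2 .
$$

Evaluated at $y_t$, the squared functions are such combinations when $j\le\ell$ and $j\le\ell-1$, respectively. This proves (7) for all exponents up to $2\ell=p$.

By (7), Lemma 3.1 and (2), for all $i$ and $t$,

$$
0\le\widetilde{\mathbf E}\big[(\chi_if^p)(y_t)\big]\le\delta\,\widetilde{\mathbf E}\big[(\chi_if^{p-1})(y_t)\big]\le\dots\le\delta^p\,\widetilde{\mathbf E}1. \tag{8}
$$

Step $t$ of (4) preserves coordinate $\bar t$, and it changes nothing if that coordinate is zero. Hence

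$$
f(y_{t-1})^p-f(y_t)^p=(\chi_{\bar t}f^p)(y_{t-1})-(\chi_{\bar t}f^p)(y_t).
$$

Applying (8) and summing over $t$, we obtain

$$
\widetilde{\mathbf E}f(y)^p\le\widetilde{\mathbf E}f(y_T)^p+T\delta^p\,\widetilde{\mathbf E}1 .
$$

At time $T$ we use the identity

$$
f^p=\chi_0f^p+(1-\chi_0)-\sum_{j=0}^{p-1}(1-\chi_0)(1-f)f^j .
$$

Together with (2), (7), (8) and (1), it yields

$$
\widetilde{\mathbf E}f(y)^p\le\widetilde{\mathbf E}\,\mathbf 1\big[y_T[0]=0\big]+\tfrac12\widetilde{\mathbf E}1 .
$$

By (6), this is the assertion. $\square$

We can now define the two hard problems. The number $\zeta=\operatorname{tr}G^\beta$ is the average of (6). It does not depend on $\beta$, because $y_T$ is uniform when $y$ is. By (6) and Lemma 3.5, we have $-3\le\zeta\le0$. Each of $G(\alpha)$, $G(\alpha^\beta)$ and $I/N$ is positive semidefinite with trace at most one, so $\|G^\beta\|\le5$.

Let $n>225N$. Put $n_0=n-3N-1$ and $R=\lceil\sqrt{n/N}\,\rceil$. Let $\Pi$ be the orthogonal projector of $\mathbb E$ onto $\mathcal M^\perp$. For $\beta\in\{0,1\}$, consider

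$$
\begin{aligned}
(P^\beta)\qquad\min\quad&\operatorname{tr}X+\operatorname{tr}Y+\operatorname{tr}Z+\sigma+e^\top\tau\\
\text{s.t.}\quad&\Pi(X)+\tfrac1{8n}(Y-Z)=0,\\
&\tfrac R{n_0}\,e^\top\tau+\langle G^\beta,X\rangle-\sigma=R+\zeta-1,\\
&X,Y,Z\in\mathbb E,\quad X,Y,Z\succeq0,\quad\sigma\ge0,\quad\tau\in\mathbb R^{n_0}_+ .
\end{aligned}
$$

The matrix equation gives one *projection row* for each cell in the LP case. In the SDP case, it gives one for each unordered pair of cells of the same time, with equal cells allowed. We call the remaining equation the *last row*.

In the LP case, $(P^\beta)$ is an LP with $n$ variables. In the SDP case, we regard $X,Y,Z,\sigma,\tau$ as the diagonal blocks of one positive semidefinite matrix of order $n$, whose other entries occur nowhere in the problem.

The rows are linearly independent, since each has its own entry of $Y$ or its own variable $\sigma$. The choice $X=Y=Z=I$, $\sigma=1$, $\tau=e$ is feasible. Thus both problems are centered.

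**Lemma 3.6.** *The optimal values satisfy $\operatorname{opt}(P^0)-\operatorname{opt}(P^1)\ge n-15\sqrt{nN}$.*

*Proof.* By (6), $\langle G^1,M(0)\rangle=1$. Hence $X=R\,M(0)$, $Y=Z=0$, $\tau=0$, $\sigma=1-\zeta$ is feasible for $(P^1)$. It follows that

$$
\operatorname{opt}(P^1)\le RN+4\le2\sqrt{nN}+4 .
$$

Consider a feasible point of $(P^0)$ with objective value at most $n$. Then

$$
\|\Pi(X)\|\le\frac{\operatorname{tr}Y+\operatorname{tr}Z}{8n}\le\frac18 .
$$

The matrix $X'=X-\Pi(X)+I/8$ is therefore positive semidefinite, and it lies in $\mathcal M$. Lemma 3.5 gives

$$
\langle G^0,X\rangle=\langle G^0,X'\rangle+\langle G^0,\Pi(X)\rangle-\frac\zeta8\le\frac58+\frac38=1 .
$$

The last row now implies $e^\top\tau\ge n_0(1-5/R)$. Consequently,

$$
\operatorname{opt}(P^0)\ge n-3N-1-5\sqrt{nN}.
$$

Subtracting the two bounds proves the lemma. $\square$

The two problems have the same index set $\Omega$. The columns of $X$, $Y$, $Z$ and the projection rows are labeled by one or two cells of a common time, which we call the time of the index. The *support* of such an index is the set of forms of that time occurring in the views of its cells.

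The remaining indices are *neutral*. They have no time and an empty support.

The group $\mathbb F^w$ acts on $\Omega$ through its action on the cells, and it fixes the neutral indices. The action preserves times and supports. Moreover, $g\cdot i$ depends only on the values at $g$ of the forms in the support of $i$, and $g\cdot i=i$ if all these values vanish.

**Lemma 3.7.** *In an array program of arity $k$, every scalar of depth at most $d+1$ has the same value on $(P^0)$ and on $(P^1)$.*

*Proof.* Let $0\le l\le d+1$. For tuples of equal length at most $k$, write $\mathbf i\sim_l\mathbf i'$ if some $g\in\mathbb F^w$ satisfies the following conditions:

- $\mathbf i'=g\cdot\mathbf i$ and $g_T[0]=1$;
- for every entry of $\mathbf i$ of time at most $lkw$, all forms in its support vanish at $g$.

Let $U^\beta$ denote the value of an array $U$ on $(P^\beta)$. We prove by induction along the program that

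$$
U^0(\mathbf i)=U^1(\mathbf i')\qquad\text{whenever }\mathbf i\sim_l\mathbf i'\text{ and }U\text{ has depth at most }l. \tag{9}
$$

*Inputs.* The action of $g$ preserves equality of indices, the set of rows, the cost and the right-hand side. By Lemma 3.4(a), conjugation by $P_g$ preserves $\mathcal M$ and hence commutes with $\Pi$. The coefficients of the projection rows are therefore preserved as well.

In the last row, the coefficients of $\sigma$ and $\tau$ and the term $I/N$ are invariant. Since $g_T[0]=1$, we have $P_gG(\alpha^0)P_g^\top=G(\alpha^1)$. Finally, $G(\alpha)$ is supported on indices of time $0$, and $g$ fixes every entry of $\mathbf i$ of time $0$. This proves (9) for the inputs.

*Entrywise operations.* The relation $\sim_l$ passes to selections of entries, so (9) is preserved.

*Reductions.* Let $U$ be a reduction of an array $U'$ of depth at most $l-1$, and let $g$ witness $\mathbf i\sim_l\mathbf i'$. The tuple $\mathbf i$ has at most $k-1$ entries. Divide $((l-1)kw,\,lkw]$ into $k$ intervals of length $w$. One of them, say $(a,a+w]$, contains the time of no entry of $\mathbf i$.

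Define $\iota(j)=j$ if $j$ has time at most $a$, and $\iota(j)=g\cdot j$ otherwise. Since the action preserves times, $\iota$ is a bijection of $\Omega$. We claim that

$$
(\mathbf i,j)\sim_{l-1}(\mathbf i',\iota(j))\qquad\text{for all }j\in\Omega. \tag{10}
$$

If $j$ is neutral or has time greater than $a$, then $g$ itself is a witness, because $a\ge(l-1)kw$.

Suppose that $j$ has time at most $a$. Let $\mathcal A$ be the union of the supports of the entries of $(\mathbf i,j)$ of time at most $a$. Let $\mathcal A'$ consist of the supports of the other entries of $\mathbf i$, together with the form $y\mapsto y_T[0]$. Each set has at most $B$ elements, and all times in $\mathcal A'$ are at least $a+w$.

Take $g'$ from Lemma 3.3. Then $g'_T[0]=1$ and $g'\cdot j=j$. Both $g$ and $g'$ fix the entries of $\mathbf i$ of time at most $a$, and they act alike on the other entries. Hence $g'\cdot\mathbf i=\mathbf i'$. Since $\mathcal A$ vanishes at $g'$, this vector witnesses (10).

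By (10) and the induction hypothesis, the multisets that define $U^0(\mathbf i)$ and $U^1(\mathbf i')$ are equal. This proves (9).

Because (4) is invertible, some $g$ satisfies $g_T[0]=1$. The empty tuple is thus related to itself, and (9) gives the lemma. $\square$

**Theorem 3.8.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $\rho=3/2$ for LP and $\rho=1$ for SDP. Let $k\ge3$, $d\ge1$ and $n$ be integers such that*

$$
\vartheta:=\frac{k^Cd^{\,\rho+\eta}}{\sqrt n}<1 .
$$

*Then there are two centered problems of size $n$, with the same number of constraints, such that:*

(i) *their optimal values differ by at least $(1-\vartheta)n$;*

(ii) *every array program of arity $k$ and depth at most $d$ computes the same scalars on both;*

(iii) *if such a program returns a feasible primal-dual pair on both problems, then on one of them the duality gap of this pair is at least $(1-\vartheta)n$.*

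*Proof.* By Lemma 3.2, we can choose $C$ so that $15\sqrt N\le k^Cd^{\,\rho+\eta}$. Then $\vartheta<1$ implies $n>225N$, so $(P^0)$ and $(P^1)$ are defined. Lemmas 3.6 and 3.7 give (i) and (ii).

For (iii), the objective value of the returned primal point is a scalar of depth at most $d+1$. By Lemma 3.7 it is the same on both problems, and by feasibility it is at least $\operatorname{opt}(P^0)$. On $(P^1)$, the returned dual value is at most $\operatorname{opt}(P^1)$. The gap on $(P^1)$ is therefore at least $(1-\vartheta)n$. $\square$

## 4. Consequences for predictor-corrector algorithms.

Call an iterative algorithm *shallow* if its initialization and each of its iterations are array programs of arity $n^{o(1)}$ and depth $n^{o(1)}$. An iteration may use all arrays computed earlier. By the remarks in Section 2, this allows $n^{o(1)}$ successive correctors, any damping computed from them, and exact searches over all previous directions. The iterates need not stay in any neighborhood.

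**Corollary 4.1.** *Consider a shallow algorithm with feasible iterates. In the worst case over centered problems of size $n$, halving the gap requires $n^{1/3-o(1)}$ iterations for LP and $n^{1/2-o(1)}$ iterations for SDP. The same bounds hold, without feasibility of the iterates, for estimating the optimal value within $n/5$.*

*Proof.* A run of $t\ge1$ iterations, followed by selection of the iterate with the smallest gap, is a program of arity $n^{o(1)}$ and depth $tn^{o(1)}$. If $\vartheta<1/2$, then Theorem 3.8(iii) shows that it does not always halve the gap. By (i) and (ii), it also cannot always estimate the optimal value within $n/5$.

Hence $t^{\rho+\eta}\ge n^{1/2-o(1)}$ for each fixed $\eta$. Letting $\eta$ tend to zero gives the result. $\square$

The next corollary concerns the centering condition of [6], which is the case $\gamma'=1$.

**Corollary 4.2.** *Let $0<\gamma<\gamma'\le1$. Suppose that a program of arity $k$ and depth $d$ has the following guarantee for LPs with $2n$ variables. Given a point of $\mathcal N_\infty^-(\gamma)$ with normalized gap $\mu$, it returns a feasible point with $x^\top v\le2n\mu$ and $xv\ge\gamma'\mu e$. Then*

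$$
\gamma'-\gamma\le\frac{2k^Cd^{\,3/2+\eta}}{\sqrt n}.
$$

*In particular, for fixed $\gamma$, $\gamma'$ and $k$, the depth is at least $n^{1/3-o(1)}$.*

*Proof.* We may assume that $\vartheta<1$. Add to each $(P^\beta)$ another $n$ variables, which occur in no equation and have cost $\gamma/(2-\gamma)$. The point $(e,0,c)$ has $\mu=1/(2-\gamma)$ and lies in $\mathcal N_\infty^-(\gamma)$. The new indices are neutral, so the proof of Lemma 3.7 is unchanged.

In the returned point, the new variables contribute at least $n\gamma'\mu$ to the gap. The old variables thus form a feasible pair for $(P^\beta)$ with gap at most $n(2-\gamma')/(2-\gamma)$. They are recognized by their cost, so their objective value is a scalar of depth at most $d+1$.

The proof of Theorem 3.8(iii) now gives $(2-\gamma')/(2-\gamma)\ge1-\vartheta$. Hence $\gamma'-\gamma\le2\vartheta$. $\square$

Table 1 compares these limits with the short-step methods of [22, 24]. Those methods are shallow and, started at a central point, multiply the gap by $1-\Theta(1/\sqrt n)$ in each iteration. The first row follows from Theorem 3.8 with $d=O(\log n)$ and $\eta=1/2$.

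**Table 1.** Worst-case guarantees from a central starting point, for bounded arity and depth $O(\log n)$ per iteration.

| Quantity | Short-step method | Limit for all such algorithms |
|---|---|---|
| LP: fraction of the gap removed by one iteration | $\Theta(n^{-1/2})$ | $O(n^{-1/2}\log^2n)$ |
| LP: iterations to halve the gap | $O(n^{1/2})$ | at least $n^{1/3-o(1)}$ |
| SDP: fraction removed by $t\le\sqrt n$ iterations | $\Theta(t\,n^{-1/2})$ | at most $t\,n^{-1/2+o(1)}$ |
| SDP: iterations to halve the gap | $O(n^{1/2})$ | at least $n^{1/2-o(1)}$ |

## 5. Concluding remarks.

We have proved unconditional lower bounds for deterministic algorithms built from symmetric array operations. Within this class, and for iterations of depth $n^{o(1)}$, the square-root iteration bound of SDP is optimal up to a factor $n^{o(1)}$. The same is true of the progress of a single short step in LP. No choice of predictor, corrector or damping in this class halves the gap of every LP in polylogarithmically many iterations.

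Two questions remain open here. First, we have not determined the exponent for LP, which lies between $1/3$ and $1/2$. The difference from SDP enters in (7), where views with $\ell$ extra hashes control the power $f^\ell$ through nonnegativity, but the power $f^{2\ell}$ through semidefiniteness. Second, the proof does not cover randomized algorithms or rules that use the numbering of the variables, since either can break the symmetry used in Lemma 3.7.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, 2 (2018), 140–178.

[2] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, in *Proc. STOC*, 2022.

[3] R. Almeida and A. Teixeira, On the convergence of a predictor-corrector variant algorithm, *TOP*, 23 (2015), 401–418.

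[4] M. Anderson and A. Dawar, On symmetric circuits and fixed-point logics, *Theory Comput. Syst.*, 60 (2017), 521–551.

[5] M. Anderson, A. Dawar and B. Holm, Solving linear programs without breaking abstractions, *J. ACM*, 62 (2015).

[6] S. Asadi and H. Mansouri, A Mehrotra type predictor-corrector interior-point algorithm for linear programming, *Numer. Algebra Control Optim.*, 9 (2019), 147–156.

[7] C. Berkholz and J. Nordström, Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps, in *Proc. LICS*, 2016.

[8] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, in *Proc. NeurIPS*, 2019.

[9] J.-Y. Cai, M. Fürer and N. Immerman, An optimal lower bound on the number of variables for graph identification, *Combinatorica*, 12 (1992), 389–410.

[10] L. Csanky, Fast parallel matrix inversion algorithms, *SIAM J. Comput.*, 5 (1976), 618–623.

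[11] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.*, 113 (2008), 1–14.

[12] M. Fürer, Weisfeiler–Lehman refinement requires at least a linear number of iterations, in *Proc. ICALP*, 2001.

[13] F. Geerts and J. L. Reutter, Expressiveness and approximation properties of graph neural networks, in *Proc. ICLR*, 2022.

[14] S. Goldwasser, Y. T. Kalai and G. N. Rothblum, Delegating computation: interactive proofs for muggles, *J. ACM*, 62 (2015).

[15] J. Gondzio, Multiple centrality corrections in a primal-dual method for linear programming, *Comput. Optim. Appl.*, 6 (1996), 137–156.

[16] L. Hella, Logical hierarchies in PTIME, *Inform. and Comput.*, 129 (1996), 1–19.

[17] Y. T. Kalai, R. Raz and O. Regev, On the space complexity of linear programming with preprocessing, in *Proc. ITCS*, 2016.

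[18] Y. T. Kalai, R. Raz and R. D. Rothblum, How to delegate computations: the power of no-signaling proofs, in *Proc. STOC*, 2014.

[19] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica*, 4 (1984), 373–395.

[20] J. B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM J. Optim.*, 11 (2001), 796–817.

[21] S. Mehrotra, On the implementation of a primal-dual interior point method, *SIAM J. Optim.*, 2 (1992), 575–601.

[22] R. D. C. Monteiro and I. Adler, Interior path following primal-dual algorithms. Part I: Linear programming, *Math. Program.*, 44 (1989), 27–41.

[23] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity*, 10 (1994), 451–463.

[24] Yu. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM J. Optim.*, 8 (1998), 324–364.

[25] M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor-corrector algorithms, *SIAM J. Optim.*, 18 (2007), 1377–1397.

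[26] H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.*, 3 (1990), 411–430.

[27] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.*, 62 (1996), 233–252.
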